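# Strong consistency of the data-driven multinomial random forest with bounded leaves

Claude

*Autonomous unpublished manuscript*

## Abstract

The strong consistency theorems of Chen and Wang for the data-driven multinomial random forest (DMRF) require the minimum leaf size to grow faster than $\log n$. We analyze DMRF with no lower bound on the leaf size, in dimension at least two, with a constant sampling probability below one and a number of trees tending to infinity. For every fixed leaf size, including one, and every distribution with a density, the vote shares converge almost surely to a deterministic function of the conditional label distribution. Under a moment condition the same holds for the regression estimate. Consequently, regression DMRF with symmetric noise is strongly consistent for every leaf size $k_n=o(n)$. Classification DMRF with fixed leaf size $k$ is strongly consistent when the class probabilities have a margin of order $\sqrt{(\log k)/k}$. The proofs need no sample splitting, smoothness or additive structure.

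## 1. Introduction

DMRF [1] is a random forest that chooses at each node between the greedy split and a split drawn from two softmax distributions. The same observations determine the splits and the leaf labels, so its trees are not honest. Theorems 3.1 and 4.1 of [1] give strong consistency when the minimum leaf size satisfies
$$k_n/\log n\to\infty,\qquad k_n/n\to0.$$
They also assume an almost everywhere positive density and a condition on the distribution of the split points.

That argument shows that each tree is consistent and then passes to the forest. It therefore says nothing about deep trees, such as those with $k_n=5$ used in the experiments of [1]. A leaf with a bounded number of labels cannot average out the noise, so any consistency must come from averaging over trees. This is hard to analyze because the trees share a constant fraction of their observations and their splits react to the noise in those observations.

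In this article we determine the almost sure limit of DMRF in this regime (Theorem 3.1). At a point $x$, the forest converges to the mean output of a single tree grown on pure noise whose labels have the conditional law of $Y$ given $X=x$. Theorems 3.2 and 4.1 deduce strong consistency for classification and regression.

The proof has two ideas. First, the path of a test point can be restarted on fresh data at a large but bounded node size, whatever the greedy splits above that node have done. Second, if $\alpha$ is the limiting probability that two trees give the test point leaves of comparable shape, the restart yields $\alpha\le q\alpha$, where $q$ is the sampling probability. Hence $\alpha=0$, and the two trees decorrelate.

## 2. Related work

Most consistency results for variants of Breiman's forest [3] use growing leaves. Examples are the randomized forests in [4], the honest forests of [5,6,7], and the recent strong consistency results for honest trees in [8]. The proof in [1] rests on the theory of data-dependent partitions [9]. The revised version [2] keeps the condition $k_n/\log n\to\infty$.

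For bounded leaves, Lin and Jeon [10] connected forests with potential nearest neighbors. The closest positive result is that of Arnould, Boyer and Scornet [11], who proved that interpolating median forests are consistent. Their variance reduction comes from the diversity of leaf shapes, as ours does, but their splits ignore the labels. Scornet, Biau and Vert [12] treat fully grown CART trees for additive models, with a vanishing sampling fraction and an additional dependence hypothesis. Wager and Athey [13] use honesty and a vanishing sampling fraction. Bettinger and Portier [14] grow each tree on a small bootstrap sample and predict from a second one.

On the negative side, Chetverikov, Shaikh and Wilhelm [15] prove that forests with a fixed node size are inconsistent with one covariate. They also observe that symmetric noise removes the bias when the regression function is constant.

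Our tools are the relative Vapnik–Chervonenkis inequalities [16], Finner's inequality [17] used for concentration as in [18], and Mehler's formula [19]. The restart is in the spirit of regeneration by minorization [20]. Bounding an agreement probability by a maximal correlation goes back to Witsenhausen [21].

Section 3 treats classification and Section 4 regression. Section 5 discusses the parameters, and Section 6 concludes. All proofs are in the appendix.

## 3. Classification DMRF

Let $D_n=\{(X_i,Y_i)\}_{i\le n}$ be i.i.d. copies of $(X,Y)\in[0,1]^D\times\mathcal Y$. The label space is $\mathcal Y=\{1,\dots,c\}$ for classification and $\mathcal Y=\mathbb R$ for regression. Write $\mu$ for the law of $X$, $\pi_x$ for the law of $Y$ given $X=x$, and $|A|$ for the volume of $A$. We assume throughout:

**(A)** $(X,Y)$ has a density $\lambda(x,y)$ with respect to $dx\otimes\nu$ for some $\sigma$-finite measure $\nu$.

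For classification this says only that $X$ has a density. That density, written $\lambda(x)$, may vanish or be unbounded. The parameters
$$D\ge2,\qquad 0\le p<1,\qquad 0<q<1,\qquad 0\le B_1,B_2<\infty$$
are fixed. The forest has $M_n$ trees, independent given $D_n$, and minimum leaf size $k=k_n\ge1$.

### 3.1 Training sample sampling

Each tree keeps each observation independently with probability $q$. An empty subsample is redrawn. This event has probability $(1-q)^n$ and affects none of our limits, so we ignore it.

### 3.2 Split point training process

A node is a box $\prod_j(a_j,b_j]$, and the root is the unit cube. A node with $N<2k$ sampled points is a leaf. Otherwise its candidate splits are the pairs $(j,i)$ with $k\le i\le N-k$. The threshold of $(j,i)$ is the $i$-th smallest value of feature $j$ in the node, and points not exceeding it go left.

With probability $p$, the node takes the candidate with the largest Gini reduction among $\lfloor\sqrt D\rfloor$ random features. Otherwise it rescales the best reductions of the $D$ features to $[0,1]$ and draws a feature from their softmax with factor $B_1$. It then draws a threshold in the same way with factor $B_2$. Ties are broken at random, and a constant vector is rescaled to zero.

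One convention deserves comment. Algorithm 1 of [1] tests the child sizes after drawing the split, and the analysis there excludes early stopping through an assumption on the split points. We use the usual child-size rule, which restricts the candidates beforehand, and make no such assumption.

With $\rho=(1-p)e^{-B_1-B_2}>0$, the rule has two properties.

**(P1)** The law of the split depends only on the labels and coordinate ranks of the sampled points in the node.

**(P2)** A node with $N\ge2k$ points is always split, and each $(j,i)$ with $k\le i\le N-k$ has probability at least $\rho/(DN)$.

### 3.3 Leaf node label determination

Let $\mathcal N(x)$ denote the leaf containing $x$, together with the multiset of its labels. A tree votes for the most frequent label in $\mathcal N(x)$. The forest $g_n$ returns the class with the most votes. Ties are again broken at random.

### 3.4 Strong consistency proof of classification DMRF

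**Definition 3.1:** Let $L_n=P(g_n(X)\ne Y\mid D_n)$, where, as in [1], the probability includes the randomness of the trees. The classifier is *strongly consistent* if $L_n$ converges almost surely to the Bayes risk $L^*$.

**Definition 3.2:** A *tree partition* is a partition of the cube obtained by recursive axis-parallel cuts. The *pure-noise model* with label law $\pi$ has $X$ uniform and $Y\sim\pi$ independent of $X$.

The lemmas of this section and Theorem 3.1 apply to both label spaces. Put $\ell(u)=u\log(eD/u)$ for $0<u\le1$, and $\ell(u)=\ell(1)$ for $u>1$. This function is nondecreasing and concave. For measurable $H\subset\mathcal Y$, put
$$P_H(U)=qP(X\in U,Y\in H),\qquad \hat P_H(U)=\tfrac1n\#\{i\text{ sampled}:X_i\in U,\ Y_i\in H\}.$$

**Lemma 3.1:** There is an absolute constant $C_0$ such that, for each $H$, the following holds with probability at least $1-n^{-3}$. For every $L$ and every union $U$ of cells of a tree partition with $L$ cells,
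$$|\hat P_H(U)^{1/2}-P_H(U)^{1/2}|\le C_0\,\ell(L/n)^{1/2}.\tag{1}$$
On this event, the sum of $|\hat P_H(A)-P_H(A)|$ over the cells is at most $4C_0\ell(L/n)^{1/2}$. Moreover, if $U$ is a union of $s$ cells of any tree partition, then (1) holds with $L=(2D+1)s$.

**Lemma 3.2:** Fix the subsample. For $N\ge8k$, let $\mathcal A_N$ be the partition obtained by stopping the tree at nodes with at most $N$ points. Let $A(x)$ be its cell containing $x$.

(a) The expected number of cells is at most $1+16n/(\rho N)$.

(b) If $N/n\to0$ and $d>0$, then $E\mu\{x:\operatorname{diam}A(x)>d\}\to0$, uniformly over subsamples satisfying Lemma 3.1 with $H=\mathcal Y$.

**Lemma 3.3:** Suppose $k_n\ge K$ and $k_n/n\to0$. For measurable $u:\mathcal Y\to[0,1]$, let $\hat u(x)$ be the average of $u(Y_i)$ in $\mathcal N(x)$. Almost surely,
$$\limsup_n E\big[\,|\hat u(X)-E(u(Y)\mid X)|\ \big|\ D_n\big]\le 8C_0q^{-1}\ell(1/K)^{1/2}.$$

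These three lemmas handle growing leaves. For fixed $k$ we need the following construction.

**Definition 3.3:** Let $V$ be a box centered at $x$, identified with $[-3,3]^D$ by translating and rescaling the coordinates. Its $4D+1$ *blocks* are:

- the core $(-1,1)^D$;
- the $2D$ inner blocks $\{1<\pm u_j<2,\ |u_l|<1\text{ for }l\ne j\}$;
- the $2D$ outer blocks $\{2<\pm u_j<3,\ |u_l|<1\text{ for }l\ne j\}$.

Each block has at least the fraction $\beta=3^{-D}/2$ of the volume. Given $v\ge2k/\beta$ and a labeled point set, call $V$ *rich* if every block contains at least $\beta v/2$ points.

The *restart* from a rich box chooses one point uniformly from each inner block and forms the node whose corresponding faces pass through these points. It grows a DMRF tree from that node and returns the leaf containing $x$. If $V$ is not rich, it returns $V$ with no labels.

For $s\in(0,\infty)^D$, let $V(x,s,a,v)$ be the box centered at $x$ with volume $v/(qn\lambda(x))$ and sides proportional to $(e^as_1,s_2,\dots,s_D)$.

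**Definition 3.4:** A *fresh experiment* with parameters $w,v_1,\dots,v_J$ starts from a random tuple $(I,X,S,S')$. Here $I$ is uniform on $\{1,\dots,J\}$, $X\sim\mu$ is independent of $I$, and $S,S'\in(0,\infty)^D$. Given this tuple:

1. Draw $a,a'$ independently and uniformly from $\{1,\dots,w\}$.
2. Independently, draw a Poisson process on $\mathbb R^D\times\mathcal Y$ with intensity $n\lambda(X)\,du\,\pi_X(dy)$. Take two independent $q$-thinnings $\omega,\omega'$ of it.
3. Restart from $V(X,S,a,v_I)$ on $\omega$ and, independently, from $V(X,S',a',v_I)$ on $\omega'$. Call the outputs $\mathcal N_*$ and $\mathcal N_*'$.

In the next two lemmas $k$ is fixed, and $\mathcal N,\mathcal N'$ are the leaves of the test point $X$ in two trees of the forest. Let $E_n$ be events determined by $D_n$ with $P(E_n)\ge n^{-2}$, where $n$ runs through an infinite set. Let $Q$ denote probability conditional on $E_n$. This conditioning will give almost sure convergence.

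**Lemma 3.4:** For every $\varepsilon\in(0,1)$ and integer $w\ge1$, there are $J$ and $K$ with the following property. Whenever $v_J\ge K$ and $v_i\ge Kv_{i+1}$ for $i<J$, there are fresh experiments, one for each $n$, such that every measurable $G$ with $|G|\le1$ satisfies
$$\limsup_n|E_QG(X,\mathcal N,\mathcal N')-EG(X,\mathcal N_*,\mathcal N_*')|\le\varepsilon.$$

For a box with sides $s$, or for the vector $s$ itself, write $z=\log(s_1/s_2)$.

**Lemma 3.5:** $|z(\mathcal N)-z(\mathcal N')|\to\infty$ in $Q$-probability.

Lemma 3.4 removes the dependence created by the earlier splits. Lemma 3.5 implies that the two restarts use almost disjoint data. Together they identify the limit of the forest.

**Theorem 3.1:** Fix $k\ge1$, and let $\psi$ be a bounded measurable function of the labels in a leaf. For every $\pi$, the limit
$$\Phi_\psi(\pi)=\lim_nE\psi(\mathcal N(X))$$
exists in the pure-noise model with label law $\pi$ and does not depend on $q$. For every distribution satisfying (A),
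$$\int\Big(E[\psi(\mathcal N(x))\mid D_n]-\Phi_\psi(\pi_x)\Big)^2\mu(dx)\to0\quad\text{almost surely}.$$

For classification, define the regret $r_\pi(b)=\max_{b'}\pi(b')-\pi(b)$. Let the margin $\Delta(x)$ be the smallest positive value of $r_{\pi_x}$, with $\Delta(x)=\infty$ if there is none.

**Theorem 3.2:** There are $\delta_*<1$ depending only on $D$, and $C$ depending only on $c$, with the following property. Put
$$\delta_k=\min\Big\{\delta_*,\,C\sqrt{\log(eDk)/k}\Big\},\qquad\delta_\infty=0.$$
If $M_n\to\infty$, $k_n/n\to0$ and $k=\liminf k_n$, then almost surely
$$\limsup_nL_n-L^*\le\delta_k\,P(\Delta(X)\le\delta_k).$$
In particular, DMRF is strongly consistent whenever $\Delta(X)>\delta_k$ almost surely.

## 4. Regression DMRF

### 4.1 Regression DMRF algorithm

The Gini reduction is replaced by the reduction in mean squared error. Either the formula in [1] or the usual weighted formula may be used. A tree predicts the mean $\hat y(x)$ of the labels in $\mathcal N(x)$, and the forest $f_n$ averages the trees.

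Properties (P1) and (P2) still hold. An invertible affine map of the labels multiplies all reductions by the same positive number, so it leaves the law of the partition unchanged.

### 4.2 Strong consistency proof of regression DMRF

**Definition 4.1:** With $f(x)=E[Y\mid X=x]$, the forest is *strongly consistent* if $E[(f_n(X)-f(X))^2\mid D_n]\to0$ almost surely.

We assume in this section that
$$E[Y^2\log(2+|Y|)]<\infty.\tag{2}$$
Let $\hat y_t(x)$ be the leaf mean, in the same tree, of the labels clipped to $[-t,t]$.

**Lemma 4.1:** If $k_n/n\to0$, there are finite numbers $r(t)$, tending to $0$ as $t\to\infty$, such that
$$\limsup_nE[(\hat y(X)-\hat y_t(X))^2\mid D_n]\le r(t)\ \text{ a.s.},\qquad\limsup_nE|\hat y(X)-\hat y_t(X)|\le r(t)^{1/2}.$$

This lemma lets us apply Theorem 3.1 to unbounded labels.

**Theorem 4.1:** Let $M_n\to\infty$.

(a) Fix $k\ge1$. For each label law $\pi$ satisfying (2), the limit $\theta_k(\pi)=\lim_nE\hat y(X)$ exists in the pure-noise model. It is equivariant under affine maps of the labels. For every distribution satisfying (A) and (2),
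$$E[(f_n(X)-\theta_k(\pi_X))^2\mid D_n]\to0\quad\text{almost surely}.$$

(b) If in addition $\pi_x$ is symmetric about $f(x)$ for $\mu$-almost every $x$, then DMRF is strongly consistent for every sequence $k_n\ge1$ with $k_n/n\to0$.

Part (a) also describes skewed noise. If $Y=f(X)+\sigma(X)\xi$ with $\xi$ independent of $X$, the limit is $f+b\sigma$, where $b$ is the value of $\theta_k$ at the law of $\xi$. When $\sigma$ is constant, the forest therefore recovers $f$ up to one additive constant.

## 5. Parameter analysis

**Leaf size.** When $k_n\to\infty$, our proofs use only Lemmas 3.1–3.3 and 4.1. They then give the consistency conclusions of [1], under (2) for regression, with no margin or symmetry condition. In that case any $M_n$ is allowed, as are $D=1$ and $q=1$.

**Dimension.** For fixed $k$, the condition $D\ge2$ is necessary. Take $D=1$ and binary pure noise with $1/2<\pi(1)<1$. Choose $r$ with $P(\mathrm{Bin}(r,q)\ge2k)\ge0.9$. With probability bounded away from zero, the $r$ nearest observations on each side of $X$ all have label $2$. Each tree then votes for class $2$ with probability at least $0.8$, so the forest is inconsistent. Placing $X$ on the diagonal of the cube shows likewise that the density assumption cannot simply be dropped.

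**Splitting rule.** Theorem 3.1 uses only (P1), (P2) and the fact that children are nonempty. It therefore allows any impurity criterion, any $p<1$, and the parent-size stopping rule of [2]. The values $k=5$, $q=1-1/e$ and $p=1/2$ from [1] are covered.

## 6. Conclusion

The contributions of this article are as follows.

1. DMRF with a fixed leaf size has a deterministic almost sure limit, which depends only on the conditional label law at the test point.
2. Regression DMRF with symmetric noise needs no lower bound on the leaf size.
3. Classification DMRF with a fixed leaf size reaches the Bayes risk under a margin condition that weakens as the leaf size increases.

We have not decided whether the margin and symmetry conditions can be removed for fixed $k$. Theorems 3.1 and 4.1 reduce both questions to the pure-noise model. The constants in $\delta_k$ are not optimized, so for small $k$ Theorem 3.2 gives consistency only at low noise. Rates of convergence and the endpoints $p=1$ and $q=1$ are not treated.

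## Appendix

We use three published facts.

**(F1)** [16, Theorem 5.1]. Let a class of sets have shatter coefficient $\mathbb S$, and let $\hat P$ be the empirical measure of $n$ i.i.d. points. Each of the suprema of $(P-\hat P)/\sqrt P$ and $(\hat P-P)/\sqrt{\hat P}$ over the class is, with probability at least $1-\delta$, at most
$$2\sqrt{(\log\mathbb S(2n)+\log(4/\delta))/n}.$$

**(F2)** [17]. Let finitely many $Z_j\ge0$ be functions of subsets of a finite family of independent variables. Let $c_j>0$ be weights such that, for each variable, the weights of the functions using it sum to at most one. Then $E\prod_jZ_j^{c_j}\le\prod_j(EZ_j)^{c_j}$.

**(F3)** If $\omega,\omega'$ are independent $q$-thinnings of one Poisson process, then square-integrable $F,F'$ satisfy
$$\operatorname{Cov}(F(\omega),F'(\omega'))\le q\sqrt{\operatorname{Var}F(\omega)\operatorname{Var}F'(\omega')}.$$
Indeed, $\omega'$ is a $q$-thinning of $\omega$ plus an independent Poisson process with $1-q$ times the intensity of $\omega$. By Mehler's formula [19, Section 3], conditioning on $\omega$ multiplies the $r$-th chaos of $F'$ by $q^r$.

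**The proof of Lemma 3.1:**

Let $L\le n$. On $2n$ given points, the trace of $U$ is determined by the shape of the tree, the split features, the number of points in each cell, and the set of selected cells. The number of traces is therefore at most
$$4^LD^L\binom{2n+L}{L}2^L\le(24eDn/L)^L.$$
Restricting to sampled points with labels in $H$ does not increase this number.

Apply (F1) with $\delta=n^{-4}/2$ and take a union bound over $L\le n$. Since $n\ell(L/n)\ge\log(en)$, this gives (1). For $L>n$, (1) is trivial once $C_0\ge1$. For the bound on the sum, apply (1) separately to the cells with positive and negative deviation.

Finally, suppose $s$ cells are selected. Keep only the $s-1$ cuts that have selected cells on both sides. They define a tree partition into $s$ boxes, each containing one selected cell. Each selected cell can be cut out of its box with at most $2D$ further cuts. □

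If $\mathcal G_n$ denotes the event in Lemma 3.1, then
$$nP(\mathcal G_n^c\mid D_n)\to0\quad\text{almost surely},\tag{3}$$
because the expectations of these variables are summable.

**The proof of Lemma 3.2:**

Call a split *balanced* if each child receives at least a quarter of the points. At a node with more than $N$ points, (P2) gives a balanced split on any prescribed feature with probability at least $\rho/(4D)$.

(a) In the stopped tree, the nodes with more than $N/4$ points form a subtree with at most $4n/N$ terminal nodes. Every balanced split is a branching of this subtree, so there are at most $4n/N$ balanced splits. Each split is balanced with conditional probability at least $\rho/4$. Hence the expected number of splits is at most $16n/(\rho N)$.

(b) Increasing $N$ coarsens the partition, so we may assume $N\to\infty$. Let $U$ be the union of the cells with diameter above $d$. Take a grid of mesh $1/m\le d/\sqrt D$. Every cell in $U$ is crossed by one of at most $Dm$ grid hyperplanes.

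Follow a uniformly chosen sampled point down the tree. After a cut parallel to a given hyperplane, at most one child is crossed by it. So at each split the point moves to an uncrossed child with probability at least $\rho/(16D)$. Cells of depth less than $r$ hold at most $2^rN$ points in total. Thus
$$E\hat P_{\mathcal Y}(U)\le Dm\,(1-\rho/(16D))^r+2^rN/n.$$
Letting $n\to\infty$ and then $r\to\infty$ gives $E\hat P_{\mathcal Y}(U)\to0$. By Lemma 3.1, part (a) and Jensen's inequality, $E|q\mu(U)-\hat P_{\mathcal Y}(U)|\to0$. □

**The proof of Lemma 3.3:**

Every $u$ is a uniform limit of averages of indicators, so take $u=1_H$. On a leaf $A$ we have $\hat u=\hat P_H(A)/\hat P_{\mathcal Y}(A)$. Put $\bar u=P_H(A)/P_{\mathcal Y}(A)$ on leaves of positive mass. Then
$$q\mu(A)|\hat u-\bar u|\le|\hat P_{\mathcal Y}(A)-P_{\mathcal Y}(A)|+|\hat P_H(A)-P_H(A)|.$$
There are at most $n/K$ leaves. Lemma 3.1 and (3) therefore give the stated bound for $\hat u-\bar u$.

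The function $\bar u$ is the cellwise $\mu$-average of $x\mapsto\pi_x(H)$. Cellwise averaging is a contraction of $L^1(\mu)$. For a continuous function, its conditional expected error tends to zero by (3) and Lemma 3.2(b) with $N=8k_n$. Continuous functions are dense in $L^1(\mu)$, which completes the proof. □

**The proof of Lemma 3.4:**

Put $\eta=\varepsilon/60$ and choose constants in the following order:

- $\gamma\in(0,1)$ such that $\Gamma=\{x:\gamma\le\lambda(x)\le1/\gamma\}$ has $\mu(\Gamma)\ge1-\eta$;
- $\tau,\sigma\in(0,1)$ with $16\tau/(\rho\gamma)\le\eta$ and $2D\sigma/\gamma\le\eta$;
- an integer $h$ with $h\eta^2\gamma^2/4\ge2\log(8D)+1$;
- $\kappa\in(0,1)$ with $e^w(2h\kappa/(q\gamma\tau))^{1/D}\le\sigma$;
- an integer $J\ge(\eta\vartheta)^{-2}$, where $\vartheta=(\rho\beta\kappa/(2D))^{2D}$;
- $K>\max\{8k/\beta,\ 2/(\beta\kappa),\ 8w(4D+1)/(\beta\eta)\}$.

Given $v_1,\dots,v_J$, put $N_i=v_i/\kappa$. Then
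$$N_{i+1}<\beta v_i/2.\tag{4}$$
In Steps 1–3, fix $i$ and write $v=v_i$ and $N=N_i$. Let $m=\lceil n/(\tau N)\rceil$, so that $\tau N/(2n)\le1/m\le\tau N/n$ for large $n$.

*Step 1: approximating the top of a tree by one of few tilings.*

Assign to each node $A$ of the tree stopped at $\mathcal A_N$ a possibly empty *shadow* box $\tilde A$, whose volume is a multiple of $1/m$. The root is its own shadow. If $A$ is cut at $u_j=t$, cut $\tilde A$ on feature $j$ so that its left part has volume $|\tilde A\cap\{u_j\le t\}|$ rounded down to a multiple of $1/m$.

The true and shadow paths of a point can first separate only in the slab between these two cuts, which has volume less than $1/m$. Hence
$$|\{x:x\notin\widetilde{A(x)}\}|\le\#\mathcal A_N/m.\tag{5}$$

Slice each terminal shadow along the first coordinate into *tiles* of volume $1/(hm)$. After trivial cuts are discarded, the shadow partition is determined by a binary tree with at most $m$ leaves, its split features, and a composition of $m$. So there are at most $(8D)^m$ possible tilings.

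Let $T(x)$ be the tile containing $x$, with side vector $s(x)$. The *boxes of $x$* are $V(x,s(x),a,v)$ for $1\le a\le w$. For $x\in\Gamma$, the choice of $\kappa$ ensures that their $j$-th sides are at most $\sigma s_j(x)$.

Call $x$ *interior* if $x\in\Gamma$ and all its boxes lie in $T(x)$. This depends only on the tiling. Call $x$ *placed* if, in addition, $x\in\widetilde{A(x)}$ and all its boxes lie in $A(x)$.

For a tile $T\subset\tilde A$, a point of $\Gamma\cap A\cap T$ that is not placed lies within $\sigma s_j$ of a $j$-face of the box $A\cap T$, for some $j$. Such points have volume at most $2D\sigma|T|$. With (5) and Lemma 3.2(a), this gives
$$Q(X\text{ is not placed})\le\eta+\gamma^{-1}(1/m+16\tau/\rho+2D\sigma)\le3\eta+o(1).\tag{6}$$

Carry out this construction for both trees, and let $S,S'$ be the side vectors of the two tiles containing $X$. In the fresh experiment, given $I=i$, we give $(X,S,S')$ its law under $Q$.

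*Step 2: replacing the data in the boxes by fresh data.*

Let $\Pi$ be the set of observations, each marked with its two sampling indicators. Let $F(x,s,s',\Pi)$ be measurable with $|F|\le1$. Suppose it depends on $\Pi$ only through the points in the $2w$ boxes of $x$. It may also depend on $n$.

Let $F^\circ(x,s,s')$ be its mean when $\Pi$ is a marked Poisson process of intensity $n\lambda(u,y)\,du\,\nu(dy)$. Let $F^*(x,s,s')$ be its mean under the intensity $n\lambda(x,y)\,du\,\nu(dy)$ of the fresh experiment. We claim that
$$|E_QF(X,S,S',\Pi)-E_QF^*(X,S,S')|\le13\eta+o(1).\tag{7}$$

First fix two tilings, and let $\Pi$ be the Poisson process with the first of these intensities. Let $\mathcal I$ be the set of points interior for both tilings. Then
$$\Sigma:=\int_{\mathcal I}(F-F^\circ)\,d\mu=\sum_{T,T'}|T\cap T'|\,(\xi_{T,T'}-E\xi_{T,T'}),$$
where $\xi_{T,T'}$ is the Lebesgue average of $1_{\mathcal I}F\lambda$ over $T\cap T'$. It satisfies $|\xi_{T,T'}|\le1/\gamma$ and depends only on $\Pi$ in $T\cup T'$.

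The restrictions of $\Pi$ to the sets $T_0\cap T_0'$ are independent. Each is used only by pairs with $T=T_0$ or $T'=T_0'$, and the intersections of those pairs have total volume at most $2/(hm)$. Apply (F2) with weights $hm|T\cap T'|/2$, followed by Hoeffding's lemma. For real $t$,
$$E\exp(t\,hm\Sigma/2)\le\exp\big(hm\,t^2/(4\gamma^2)\big).$$
Therefore $P(|\Sigma|>\eta)\le2\exp(-hm\eta^2\gamma^2/4)$. By the choice of $h$, with probability at least $1-2e^{-m}$ we have $|\Sigma|\le\eta$ for all pairs of tilings at once.

The Poisson process has exactly $n$ points with probability of order $n^{-1/2}$, and $P(E_n)\ge n^{-2}$. So the law of $\Pi$ under $Q$ has density $O(n^{5/2})$ with respect to the Poisson law. Since $m\ge n/N$, the simultaneous bound holds with $Q$-probability tending to one. In particular, it holds for the tilings produced by the two trees. As $X$ is independent of the data and the trees,
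$$|E_Q[1_{\mathcal I}(X)(F-F^\circ)]|\le\eta+o(1).\tag{8}$$

Next we compare $F^\circ$ with $F^*$. Let $\|\cdot\|$ be the norm of $L^1(\nu)$. Coupling the two Poisson processes shows that $|F^\circ-F^*|$ is at most $2n$ times the integral of $\|\lambda(u,\cdot)-\lambda(x,\cdot)\|$ over the union of the boxes. If $x$ is placed for a tree and $\operatorname{diam}A(x)\le d$, that tree's boxes lie in $T(x)\cap\{u:|u-x|\le d\}$.

Take a continuous map $\lambda_0:[0,1]^D\to L^1(\nu)$ with modulus of continuity $\varpi$. Since $n|T|\le N$,
$$\int_\Gamma n\int_{T(x)\cap\{|u-x|\le d\}}\|\lambda(u,\cdot)-\lambda(x,\cdot)\|\,du\,\mu(dx)\le\frac N\gamma\Big(2\int\|\lambda(u,\cdot)-\lambda_0(u)\|\,du+\varpi(d)\Big).$$
The right side can be made arbitrarily small by choosing $\lambda_0$ and then $d$. Also, $Q(\operatorname{diam}A(X)>d)\to0$ by Lemma 3.2(b), because $Q(\mathcal G_n^c)\le1/n$.

It follows that the contribution of $|F^\circ-F^*|$ from points placed for both trees tends to zero. These points belong to $\mathcal I$, and by (6) the remaining points have probability at most $6\eta+o(1)$. Together with (8), this proves (7).

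Now apply (7) to the indicator that one of the $2w$ boxes is not rich for its own tree's subsample. Chebyshev's inequality gives $F^*\le8w(4D+1)/(\beta v)\le\eta$. Say that a tree is *ready* if $X$ is placed for it and all its $w$ boxes are rich. Then
$$Q(\text{both trees are ready})\ge1-20\eta-o(1).\tag{9}$$

*Step 3: forcing a restart.*

Given $(\Pi,X)$, the two root-to-leaf paths of $X$ are independent. Define a law $Q_i$ by modifying each path separately, as follows.

Run the path to its first node $A$ with at most $N$ points. The path so far determines $\tilde A$ and its tiles, so together with $(\Pi,X)$ it determines whether the tree is ready. If it is not ready, change nothing. If it is ready, draw $a$ uniformly and make, in a fixed order, the $2D$ cuts of the restart from the corresponding box. Then continue with the usual rule.

Each forced cut is a candidate split. When its turn comes, its inner block, its outer block and the core still lie in the current node. The outer block and the core supply at least $k$ points on each side. After all $2D$ cuts, the node is exactly the one in Definition 3.3.

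Let $F$ be the mean of $G$ over $a,a'$ and the two restarts, run on the subsamples recorded in $\Pi$. By (P1), when both trees are ready, $F$ is the conditional mean of $G$ under $Q_i$. Hence (7) and (9) give
$$\big|E_{Q_i}G-E[G(X,\mathcal N_*,\mathcal N_*')\mid I=i]\big|\le53\eta+o(1).\tag{10}$$

*Step 4: a restart forced at a random scale barely changes the law.*

A possible sequence of forced cuts has probability at most $(2/(\beta v_i))^{2D}$ under the forced rule. By (P2), it has probability at least $(\rho/(DN_i))^{2D}$ under the usual rule. So the likelihood ratio $\Lambda_i=dQ_i/dQ$ of the pair of paths is at most $\vartheta^{-2}$.

Let $i<l$. The node produced by the cuts forced at scale $i$ contains the core. By (4), it has more than $N_l$ points. Thus under $Q_i$, each path follows the usual rule from its first node with at most $N_l$ points onward. Conditioning on the paths up to those nodes gives
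$$E_Q[\Lambda_i\Lambda_l]=E_{Q_i}\Lambda_l=1.$$
The $\Lambda_i$ therefore have mean one and are uncorrelated, and
$$E_Q\Big|\frac1J\sum_i\Lambda_i-1\Big|\le\frac1{\vartheta\sqrt J}\le\eta.$$
Averaging (10) over $i$ bounds the total error by $54\eta+o(1)$, and $54\eta<\varepsilon$. □

**The proof of Lemma 3.5:**

Put $Z=z(\mathcal N)-z(\mathcal N')$ and
$$\alpha=\sup_R\limsup_nQ(|Z|\le R).$$
For any fresh experiment supplied by Lemma 3.4, put $Z_*=z(\mathcal N_*)-z(\mathcal N_*')$ and $W=z(S)-z(S')$. Write
$$z(\mathcal N_*)=z(S)+a+\zeta.$$
By (P1) and rescaling, the conditional law of $\zeta$ given $(I,X,S,S',a)$ depends only on $(v_I,\pi_X)$. The same holds for the second restart. The law of $(I,X)$ does not depend on $n$, so there is $R_1$ with $P(|Z_*-W|>R_1)\le\varepsilon$ for all $n$. Lemma 3.4 then gives
$$\limsup_nP(|W|\le t)\le\alpha+2\varepsilon\quad\text{for every }t.\tag{11}$$

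Now fix $R>0$ and $\varepsilon$, and take $w\ge(R/\varepsilon+1)/\varepsilon$. Condition on $(I,X,S,S')$. Partition the line into intervals of length $R/\varepsilon$. Let $p_j(\omega)$ be the probability, given $\omega$, that $z(\mathcal N_*)$ lies in the $j$-th interval. Define $p_j'(\omega')$ likewise.

Since $a$ is uniform and independent of $\zeta$, we have $Ep_j\le\varepsilon$. By (F3) and the Cauchy–Schwarz inequality, both values lie in the same interval with probability
$$\sum_jE[p_jp_j']\le\sum_jEp_j\,Ep_j'+q\sum_j\sqrt{Ep_j\,Ep_j'}\le\varepsilon+q.$$
Shift the partition by an independent uniform amount. Two numbers within distance $R$ then share an interval with probability at least $1-\varepsilon$. Therefore
$$P(|Z_*|\le R\mid I,X,S,S')\le\frac{q+\varepsilon}{1-\varepsilon}.$$

Outside an event of probability $\varepsilon$, the inequality $|Z_*|\le R$ implies $|W|\le R+R_1$. The latter event is determined by $(S,S')$. Using (11) and Lemma 3.4,
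$$\limsup_nQ(|Z|\le R)\le2\varepsilon+(\alpha+2\varepsilon)\frac{q+\varepsilon}{1-\varepsilon}.$$
Let $\varepsilon\to0$ and then $R\to\infty$. We obtain $\alpha\le q\alpha$, so $\alpha=0$. □

**The proof of Theorem 3.1:**

Assume $0\le\psi\le1$, with value $0$ on the empty multiset. Let $\Phi^v(\pi)$ be the mean of $\psi$ after a restart on a homogeneous Poisson process with $v$ expected points in the box and independent labels of law $\pi$. By (P1), this number does not depend on the box. It does not involve $q$.

Apply Lemma 3.4 to the pure-noise model, with $\nu=\pi$, $w=1$ and no conditioning. This gives
$$\limsup_n\Big|E\psi(\mathcal N)-\frac1J\sum_i\Phi^{v_i}(\pi)\Big|\le\varepsilon.$$
Given any limit point of $\Phi^v(\pi)$ as $v\to\infty$, we may choose the $v_i$ so that every $\Phi^{v_i}(\pi)$ is within $\varepsilon$ of it. Hence $E\psi(\mathcal N)$ converges to that limit point. Thus $\Phi_\psi(\pi)$ exists and equals $\lim_v\Phi^v(\pi)$.

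For the almost sure statement, fix $b>0$, and let $E_n$ be the event that the integral in the theorem exceeds $b$. Suppose $P(E_n)\ge n^{-2}$ for infinitely many $n$, and define $Q$ from these events. Put
$$G=(\psi(\mathcal N)-\Phi_\psi(\pi_X))(\psi(\mathcal N')-\Phi_\psi(\pi_X)).$$
The integral in the theorem equals $E[G\mid D_n]$, so $E_QG\ge b$.

Apply Lemma 3.4 with $w=1$. By dominated convergence, we can take $v_J$ so large that $\int(\Phi^{v_i}(\pi_x)-\Phi_\psi(\pi_x))^2d\mu\le\varepsilon$ for every $i$.

The two restart boxes $V,V'$ have the same center and volume. If their sides are $t_j$ and $t_j'$, then
$$\frac{|V\cap V'|}{|V|}=\exp\Big(-\frac12\sum_j|\log(t_j/t_j')|\Big)\le e^{-|W|/2}.$$
Replace $\omega'$ on $V\cap V'$ by an independent copy. Given $(I,X,S,S')$, this makes the two restarts independent, and it changes $\omega'$ with probability at most $2v_1e^{-|W|/2}$. So for every $t$,
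$$EG(X,\mathcal N_*,\mathcal N_*')\le\varepsilon+2P(|W|\le t)+4v_1e^{-t/2}.$$
Use (11) with $\alpha=0$, and let $t\to\infty$. Lemma 3.4 gives $b\le6\varepsilon$, which is false for small $\varepsilon$.

Hence $P(E_n)<n^{-2}$ for all large $n$. The Borel–Cantelli lemma, applied for each rational $b>0$, finishes the proof. □

**The proof of Theorem 3.2:**

*Large leaves.* The regret of a tree's vote at $x$ is at most the $\ell^1$ distance between the leaf frequencies and $\pi_x$. If $k_n\ge K$, Lemma 3.3 therefore bounds the limiting excess risk of one tree by
$$8cC_0q^{-1}\ell(1/K)^{1/2}.\tag{12}$$
The winning class has at least the fraction $1/c$ of the votes. So the forest's excess risk is at most $c$ times that of one tree.

*Fixed leaves.* Fix $k$. Let $\psi_b$ be the probability that a leaf with given labels votes for $b$, and put $\varphi_b=\Phi_{\psi_b}$. We claim that
$$b\in\arg\max_{b'}\varphi_{b'}(\pi)\quad\Longrightarrow\quad r_\pi(b)\le\delta_k.\tag{13}$$
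Since $\varphi$ does not depend on $q$, we may work in the pure-noise model with $q=1/2$. By (12) and the reverse Fatou lemma,
$$\sum_b\varphi_b(\pi)r_\pi(b)\le16cC_0\ell(1/k)^{1/2}.$$
A maximizer has $\varphi_b(\pi)\ge1/c$, so its regret is at most $C\ell(1/k)^{1/2}$ with $C=16c^2C_0$.

Next suppose $\pi(a)\ge1-t$, where $t>0$. With probability tending to one, at most $tn$ sampled points have a label other than $a$. The leaves in which $a$ lacks a strict majority then number at most $tn$ and hold at most $2tn$ points. By the last part of Lemma 3.1, with probability tending to one their union $U$ satisfies
$$\sqrt{\mu(U)/2}\le\sqrt{2t}+C_0\,\ell((2D+1)t)^{1/2}.$$
Choose $t=t(D)>0$ so that this forces $\mu(U)\le1/3$, and put $\delta_*=1-t$. If $r_\pi(b)>\delta_*$, some $a\ne b$ has $\pi(a)>1-t$. Then $\varphi_a(\pi)\ge2/3$, so $b$ is not a maximizer. This proves (13).

Return to the given distribution, and let $\hat\varphi_b(x)$ be the fraction of trees voting for $b$. By Theorem 3.1, almost surely
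$$E[(\hat\varphi_b(X)-\varphi_b(\pi_X))^2\mid D_n]\le1/M_n+o(1).$$
So the conditional probability that $g_n(X)$ maximizes $\varphi_b(\pi_X)$ tends to one. By (13), such a class has regret at most $\delta_k1\{\Delta(X)\le\delta_k\}$. This proves the theorem for constant $k_n$.

*General sequences.* Fix $K$. On the indices with $k_n\le K$, use the constant case for each of the finitely many values between $\liminf k_n$ and $K$, noting that $\delta_k$ is nonincreasing. On the other indices, use (12). Then let $K\to\infty$. □

**The proof of Lemma 4.1:**

Work on the event $\mathcal G_n$ for $H=\mathcal Y$. For large $n$ the subsample has at least $2k$ points, so every leaf has between $k$ and $2k-1$ points. Order the leaves $A_1,A_2,\dots$ by decreasing $\mu$-mass, and let $N_s$ be the number of points in $A_s$. There are at most $n/k$ leaves.

By the last part of Lemma 3.1, the first $s$ leaves have total mass at most $C'(ks/n+\ell(s/n))$, where $C'$ depends only on $D$ and $q$. Consequently, with $C_1=3C'$,
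$$u_s:=\frac{n\mu(A_s)}{N_s}\le C'\Big(1+\frac1k\log\frac{eDn}s\Big)\le C_1\log\frac{eDn}{ks}.$$
It follows that
$$\frac1n\sum_sN_se^{u_s/(2C_1)}\le\frac{2k}n\sum_{s\le n/k}\Big(\frac{eDn}{ks}\Big)^{1/2}\le4\sqrt{eD}.$$

Put $\xi_i=Y_i^21\{|Y_i|>t\}$. Use Jensen's inequality in each leaf, followed by Young's inequality $u\xi\le\epsilon e^u+\xi\log(1+\xi/\epsilon)$. This gives
$$\int(\hat y-\hat y_t)^2d\mu\le\frac1n\sum_su_s\sum_{i\text{ sampled in }A_s}\xi_i\le2C_1\Big(4\epsilon\sqrt{eD}+\frac1n\sum_{i\le n}\xi_i\log(1+\xi_i/\epsilon)\Big).$$
Let $r(t)$ be the expectation of the right side. By (2), we can let $\epsilon=\epsilon(t)\to0$ slowly enough that $r(t)\to0$. The strong law of large numbers and Jensen's inequality give the two claimed bounds on $\mathcal G_n$.

Off $\mathcal G_n$, use $(\hat y-\hat y_t)^2\le\sum_iY_i^2$. The contribution to the first bound tends to zero by (3). The contribution to the second is at most $(n^{-2}EY^2)^{1/2}$. □

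**The proof of Theorem 4.1:**

(a) For integer $t$, let $\Phi_t$ be the limit in Theorem 3.1 for the clipped leaf mean. In the pure-noise model, Lemma 4.1 shows that $\limsup_n|E\hat y(X)-\Phi_t(\pi)|\to0$ as $t\to\infty$. Hence $\theta_k(\pi)$ exists and equals $\lim_t\Phi_t(\pi)$. Affine equivariance holds for each $n$ by Section 4.1 and passes to the limit.

For the given distribution, put $\bar f_n(x)=E[\hat y(x)\mid D_n]$. Theorem 3.1 and Lemma 4.1 give, almost surely for all integer $t$,
$$\limsup_n\|\bar f_n-\Phi_t(\pi_\cdot)\|_{L^2(\mu)}\le r(t)^{1/2}.$$
Thus $\Phi_t(\pi_\cdot)$ is Cauchy in $L^2(\mu)$. Since $\pi_x$ satisfies (2) for almost every $x$, its limit is $\theta_k(\pi_\cdot)$. So $\bar f_n$ converges to this function in $L^2(\mu)$, almost surely. Finally,
$$E[(f_n(X)-\bar f_n(X))^2\mid D_n]\le\frac{E[\hat y(X)^2\mid D_n]}{M_n}\to0,$$
because the numerator has upper limit at most $2+2r(1)$.

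(b) Reflection about $f(x)$ preserves $\pi_x$. By equivariance, $\theta_k(\pi_x)=f(x)$ for every $k$. Part (a) therefore gives consistency along the indices with $k_n\le K$, for each fixed $K$.

Along the other indices, Jensen's inequality bounds the error of the forest by that of one tree. By Lemmas 3.3 and 4.1, its upper limit is almost surely at most
$$3r(t)+96\,t^2C_0q^{-1}\ell(1/K)^{1/2}+3E[Y^21\{|Y|>t\}].$$
Let $K\to\infty$ and then $t\to\infty$. □
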